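# One Oracle Call Is One Unbiased Sample: Exact Minimax Regret of Projection-Free Online Learning in High-Dimensional Product Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the minimax regret of online learning with a linear minimization oracle in product geometries. The domain is an unknown convex subset of $B^n$, where $B\subset\mathbb R^d$ is any fixed compact convex set. Losses are averaged over the $n$ factors, and the learner must remain feasible on every such domain.

(i) For every horizon and every number of calls per round, the minimax regret converges, as $n\to\infty$, to the value of a Bayesian problem in which each oracle answer is an unbiased estimate of the posterior mean of the comparator. Deterministic Frank–Wolfe-type methods approach this value, and randomized, parallel or quantum queries do not improve on it. For linear losses and a fixed geometry and accuracy, polynomially large $n$ suffices.

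(ii) For linear losses and centrally symmetric sets, we evaluate this value up to universal constants in terms of the sequential complexities of the game and of its transpose.

(iii) In the Euclidean case, we deduce that the design relaxation of Weibel, Gaillard, Koolen and Taylor is exact and gives the dimension-free minimax regret over all learners.

## 1 INTRODUCTION

This work concerns online learning over a convex domain $\mathcal K$ that can be accessed only through linear minimization. In round $t=1,\dots,T$, the learner plays $x_t\in\mathcal K$ and then observes a vector $g_t$. Between consecutive rounds it may make $m\ge1$ calls to an oracle
$$\mathcal O(c)\in\operatorname*{arg\,min}_{v\in\mathcal K}\langle c,v\rangle .$$
Its plays are compared with the best fixed $x_\star\in\mathcal K$.

When the domain is known, minimax duality gives an exact stochastic formula for the optimal regret (Abernethy et al., 2009). That formula underlies the general theory of online learnability. We prove such a formula for the oracle model.

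**Assumptions and problem setup.** Fix a compact convex set $B\subset\mathbb R^d$ and a compact subset $G$ of a Euclidean space. A vector $x\in B^n$ has $n$ components $x^1,\dots,x^n$, which we call *sites*. An *instance* consists of:

- a compact convex set $\mathcal K\subset B^n$, which need not be a product;
- an initial point $v_0\in\mathcal K$;
- a measurable oracle $\mathcal O$ for $\mathcal K$;
- a sequence $g_1,\dots,g_T\in G^n$.

The learner knows $B,G,n,T,m$, the criterion below and $v_0$. It must play in $\mathcal K$ almost surely on every instance. Its regret is
$$R_T=\max_{x_\star\in\mathcal K}\ \frac1n\sum_{i=1}^n\Phi(x^i_{1:T},g^i_{1:T},x^i_\star).$$
Here $\Phi$ is continuous, and it is convex and uniformly Lipschitz in $x_{1:T}$. The main example is *linear regret*, with $G\subset\mathbb R^d$ and
$$\Phi(x_{1:T},g_{1:T},x_\star)=\sum_{t=1}^T\langle g_t,x_t-x_\star\rangle. \tag{1}$$
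By linearization, this example also covers all convex losses with subgradients in $\frac1nG^n$. One may also take $\Phi=\sum_t\big(\ell(x_t,g_t)-\ell(x_\star,g_t)\big)$ for a convex Lipschitz loss $\ell$ with labels $g_t$, or add convex switching costs.

Letting $n$ grow generalizes the usual supremum over the dimension. In particular, it captures the dimension-free problem in every $\ell_p$ norm (Corollary 2.2).

**Related work.** Online Frank–Wolfe (OFW) has Euclidean regret $O(T^{3/4})$ with one call per round (Hazan and Kale, 2012). Weibel et al. (2026a) optimized its coefficients by performance estimation (Drori and Teboulle, 2014). Their design problem is nonconvex. They solved a semidefinite relaxation, observed numerically that it is tight, and conjectured that the exponent $3/4$ cannot be improved.

The conjecture on the exponent has since been proved. For unit diameter, unit gradients and $m=1$, Sinha (2026) obtains the lower bound $2^{-1/4}T^{3/4}$ for deterministic learners. Aggarwal (2026) and Weibel et al. (2026b) obtain the rate $\max\{\sqrt T,T^{3/4}m^{-1/4}\}$ for randomized learners. These works also require feasibility on every consistent domain. Their results are Euclidean and leave constant-factor gaps. Outside Euclidean spaces, He et al. (2026) design offline Frank–Wolfe methods through relaxations that give upper bounds.

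Several ingredients of our proofs have precedents.

- The posterior mean of the comparator is used in Bayesian regret analysis by Bubeck et al. (2015).
- Drori and Taylor (2020) turn orthogonality constraints into fixed-step methods by duality.
- Coordinatewise strategies are optimal in drifting games with many coordinates (Schapire, 2001). There the adversary reacts to the learner and satisfies one linear constraint per step. Here all answers must be exact minimizers over one set chosen in advance.
- Revealing a random instance one piece per call goes back to Nemirovski (1994). For quantum queries we use the hybrid argument of Bennett et al. (1997), as Garg et al. (2021) do for subgradient oracles.

**Algorithmic setup.** Let $q_t=m(t-1)$ be the number of calls before round $t$, and let $Q=q_T$. The answers are the *atoms* $v_1,\dots,v_Q$. The history before call $j$ is
$$h_j=(v_0,\dots,v_{j-1},\,g_1,\dots,g_{\lceil j/m\rceil}).$$
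Our upper bounds use algorithms of the form
$$\mathrm{dir}_j^i=c_j(h_j^i),\qquad v_j=\mathcal O(\mathrm{dir}_j),\qquad x_t=x_t^\gamma:=\sum_{j=0}^{q_t}\gamma_{t,j}v_j. \tag{2}$$
Each $c_j$ is a continuous map to $\mathbb R^d$, applied site by site, and each $\gamma_t$ is a fixed probability vector. Linear maps with scalar coefficients give the OFW class of Weibel et al. (2026a).

Our lower bounds allow arbitrary measurable randomized learners. A single call may even be a batch of $p$ classical queries and $p$ quantum queries, with $p\le\exp(n^{1/4})$. A quantum query applies
$$|c,z\rangle\mapsto|c,\,z\oplus\mathrm{enc}(\mathcal O(c))\rangle,$$
where the learner chooses the finite set of directions $c$ and the finite binary encoding $\mathrm{enc}$. Plays are classical.

**Contributions.** Our main result, Theorem 2.1, identifies the high-dimensional minimax regret exactly, for every $B,G,\Phi,T$ and $m$. It is the value of a concave maximization problem over probability laws on a single site. That problem involves no domain, oracle or algorithm. The theorem also shows that the class (2) is optimal among all learners. The main step is to realize every feasible law by an exact oracle for a fixed convex set.

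Section 3 evaluates the formula up to universal constants for linear regret and symmetric sets. For products of a class with Littlestone dimension $D$ and dual Littlestone dimension $D^*$, the oracle contributes a regret of order $(DD^*/m)^{1/4}T^{3/4}$, capped at $T$. For products of normed spaces, a uniform $O(T^{3/4})$ bound with one call per round holds if and only if the norms are uniformly Euclidean.

Section 4 proves that the relaxation of Weibel et al. (2026a) is exact. Throughout, we count only oracle calls. We do not claim that the optimal maps $c_j$ are efficiently computable in general.

## 2 CONSTRUCTIVE APPROACH TO EXACT REGRET BOUNDS

Section 2.1 states the duality. Section 2.2 constructs the algorithms, and Section 2.3 constructs matching instances.

### 2.1 Worst-case regret via unbiased laws

Let $\Omega=B^{Q+2}\times G^T$ be the set of single-site trajectories $(v_0,\dots,v_Q,x_\star,g_1,\dots,g_T)$. Call a law $P$ on $\Omega$ *unbiased* if
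$$\mathbb E_P[v_j\mid h_j]=\mathbb E_P[x_\star\mid h_j]\qquad(j=1,\dots,Q). \tag{3}$$
Define
$$W=\max_{P\text{ unbiased}}\ \min_\gamma\ \mathbb E_P\,\Phi(x^\gamma_{1:T},g_{1:T},x_\star). \tag{4}$$
For linear regret this becomes
$$W=\max_{P\text{ unbiased}}\ \sum_{t=1}^T\ \min_{0\le j\le q_t}\mathbb E_P\langle g_t,v_j-x_\star\rangle. \tag{5}$$

Condition (3) is suggested by the design program of Weibel et al. (2026a, Appendix B.2). Dualizing its free direction coefficients forces $v_j-x_\star$ to be orthogonal to the vectors seen before call $j$. We replace orthogonality by a vanishing conditional expectation, which requires no inner product.

**Theorem 2.1.** *Fix $B,G,\Phi,T,m$ as in Section 1, and let $\varepsilon\in(0,1)$.*

*(a) Some algorithm of the form (2) guarantees $R_T\le W+\varepsilon$ for every $n$ and every domain $\mathcal K\subset B^n$. This holds even if the vectors $g_t$ and the oracle's tie-breaking are chosen adaptively.*

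*(b) For all sufficiently large $n$, every feasible learner, including parallel and quantum ones, has $\mathbb E R_T\ge W-\varepsilon$ on some instance.*

*(c) For linear regret, there is a constant $C$ depending only on $B,G,\varepsilon$ such that, whenever $n\ge C(mT)^9$, every such learner has $\mathbb E R_T\ge(1-\varepsilon)W-\varepsilon$ on some instance.*

Some growth of $n$ with $T$ is necessary, since following the perturbed leader has linear regret $O(\sqrt T)$ in fixed dimension (Kalai and Vempala, 2005). Our constant $C$ is exponential in $d^2/\varepsilon^2$.

**Corollary 2.2.** *Let $1\le r\le\infty$ have conjugate exponent $r'$. Consider linear regret with domains inside the unit ball $B_r^d$ of $\ell_r^d$ and gradients in $B_{r'}^d$. The supremum over $d$ of the minimax regret equals the supremum over $d$ of (5) with $(B,G)=(B_r^d,B_{r'}^d)$.*

*Proof.* The upper bound is part (a) with $n=1$. For the lower bound, the scalings $x\mapsto n^{-1/r}x$ and $g\mapsto n^{-1/r'}g$ embed the $n$-site game in $\ell_r^{nd}$ and preserve regret. Now apply part (b). ∎

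**Remark 2.3 (A linear program).** Suppose that $B$ and $G$ are polytopes. Replace each variable in (5), independently, by a random vertex with that mean. This preserves (3) and the objective, so (5) is a finite linear program. If $B$ is a simplex, (3) then says that $v_j$ is distributed as a posterior sample of $x_\star$.

### 2.2 Jointly optimizing directions and weights

The query maps turn out to be the Lagrange multipliers of (3).

*Proof of Theorem 2.1(a).* For weights $\gamma$ and continuous maps $c=(c_j)$, define on $\Omega$
$$F_{\gamma,c}=\Phi(x^\gamma_{1:T},g_{1:T},x_\star)-\sum_{j=1}^Q\langle c_j(h_j),v_j-x_\star\rangle .$$
The laws on $\Omega$ form a weakly compact convex set. The quantity $\mathbb E_PF_{\gamma,c}$ is continuous and affine in $P$. It is convex in $(\gamma,c)$ and continuous for the uniform norm. Sion's minimax theorem (Sion, 1958) therefore gives
$$\inf_{\gamma,c}\max_\Omega F_{\gamma,c}=\max_P\inf_{\gamma,c}\mathbb E_PF_{\gamma,c}.$$

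If $P$ violates (3), some continuous $c_j$ has $\mathbb E_P\langle c_j(h_j),v_j-x_\star\rangle\ne0$, because continuous functions are dense in $L^1$. Scaling this map shows that the inner infimum is $-\infty$. If $P$ satisfies (3), all terms containing $c$ have mean zero. Hence the right side is $W$, and the maximum in (4) is attained.

Choose $(\gamma,c)$ with $F_{\gamma,c}\le W+\varepsilon$ on $\Omega$, and run (2). The plays are feasible by convexity. For any $x_\star\in\mathcal K$, averaging this inequality over the sites gives
$$\frac1n\sum_i\Phi(x^i_{1:T},g^i_{1:T},x^i_\star)\le W+\varepsilon+\frac1n\sum_j\langle\mathrm{dir}_j,v_j-x_\star\rangle\le W+\varepsilon .$$
The last step uses the optimality of $v_j$. ∎

### 2.3 From unbiased laws to worst-case instances

We sample the sites independently from an optimal law and replace each atom by a slightly larger convex set. Earlier atoms are enlarged more, so that the oracle prefers them.

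The difficulty is that a query may concentrate on a few sites, where no averaging occurs. The enlargement must cap the influence of each site. It must also depend affinely on the atom, because (3) controls only means. The next lemma, proved in Appendix A.1, meets both requirements. We write $|\cdot|$ for the Euclidean norm and $\sigma_A(c)=\max_{x\in A}\langle c,x\rangle$.

**Lemma 2.4.** *Assume that $B$ contains the Euclidean unit ball and lies in the centered ball of radius $d$. Let $\delta\in(0,1]$ and $M=\exp(6d^2/\delta^2)$. There are a nondecreasing function $\tau:[0,\infty)\to[0,M]$ and convex functions $\psi_v:\mathbb R^d\to\mathbb R$, for $v\in B$, such that:*

1. *$\psi_v(c)=\langle c,v\rangle+\frac\delta2|c|^2$ whenever $|c|\le1$;*
2. *$\langle c,v\rangle\le\psi_v(c)\le(1+2\delta)\sigma_B(c)$ for all $c$;*
3. *$\psi_v(c)-\psi_{v'}(c)=\tau(|c|)\,\langle c/|c|,v-v'\rangle$ for all $c\ne0$.*

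*Proof of Theorem 2.1(b) and (c).* The case where $B$ is a point is trivial. Otherwise we work in the affine hull of $B$. By John's theorem, an affine change of coordinates puts $B$ in the position required by Lemma 2.4. Let $L$ be a Lipschitz constant of $\Phi$ in each $x_t$.

Fix $\delta\in(0,1]$, put $\lambda=1/(1+2\delta)$, and let $P$ attain (4). Draw the $n$ sites independently from $P$. We call the result the *sample* and write $v_{Q+1}=x_\star$.

**Step 1: the domain.** For $0\le j\le Q+1$, put $b_j=(Q+2-j)Mn^{2/3}$. Take $n$ large enough that $b_0\le n$. Define
$$s_j(c)=\inf_{r>0}\ \frac1r\Big(b_j+\sum_{i=1}^n\psi_{v_j^i}(rc^i)\Big). \tag{6}$$
The expression being minimized is a perspective function, so it is jointly convex and positively homogeneous in $(c,1/r)$. Property 2 gives
$$\langle c,v_j\rangle\le s_j(c)\le(1+2\delta)\sum_i\sigma_B(c^i).$$
Thus $\lambda s_j$ is the support function of a compact convex set $A_j$ with $\lambda v_j\in A_j\subset B^n$.

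Given $x\in A_j$, let $c^i$ be a unit vector along $x^i-\lambda v_j^i$, and take $r=\sqrt{b_j/n}$ in (6). Property 1 yields
$$\frac1n\sum_i|x^i-\lambda v_j^i|\le\frac{b_j}{nr}+\frac{\delta r}2\le2\sqrt{b_0/n}. \tag{7}$$

Let $\mathcal K_J=\operatorname{conv}(A_0\cup\dots\cup A_J)$. Its oracle $\mathcal O_J$ finds the first set $A_j$ that contains a minimizer over $\mathcal K_J$, and returns the minimizer of least norm in that set. The hard instance is $(\mathcal K_{Q+1},\lambda v_0,\mathcal O_{Q+1},g_{1:T})$.

**Step 2: a fixed query does not reach later atoms.** For $1\le j\le Q$, call a direction $c$ *$j$-bad* if $s_l(-c)>s_j(-c)$ for some $l>j$. If $c$ is not $j$-bad, then $\mathcal O_J(c)=\mathcal O_j(c)$ for all $J\ge j$. Let $h_j$ denote the sampled history of all sites. We claim that, for every fixed $c$,
$$\mathbb P(c\text{ is $j$-bad}\mid h_j)\le\eta:=(Q+1)\exp\!\big(-n^{1/3}/(8d^2)\big). \tag{8}$$

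Fix $l>j$ and order the sites by decreasing $|c^i|$. Put $\xi_i=\langle-c^i/|c^i|,v_l^i-v_j^i\rangle$, with $\xi_i=0$ if $c^i=0$. Given $h_j$, these variables are independent and bounded by $2d$. They are centered, by (3) and the tower property. Hoeffding's maximal inequality shows that all their partial sums are at most $n^{2/3}$, except with probability $\exp(-n^{1/3}/(8d^2))$.

For every $r>0$, the weights $\tau(r|c^i|)$ are nonincreasing in $i$ and lie in $[0,M]$. When the partial sums obey this bound, property 3 and summation by parts give, simultaneously for all $r$,
$$\sum_i\big(\psi_{v_l^i}(-rc^i)-\psi_{v_j^i}(-rc^i)\big)=\sum_i\tau(r|c^i|)\,\xi_i\le Mn^{2/3}\le b_j-b_l .$$
By (6), $s_l(-c)\le s_j(-c)$. A union bound over $l$ proves (8).

**Step 3: the learner plays in the revealed part.** Fix $t$ and $J\ge q_t$. For $0\le j\le q_t$, define *run $j$* by answering each call $l\le j$ with $\mathcal O_l$ and each later call with $\mathcal O_J$. Run $0$ is the true run on $\mathcal K_J$. Up to the play $x_t$, run $q_t$ does not depend on $J$.

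Runs $j-1$ and $j$ use different oracles only at call $j$. Before that call, the learner has had access only to $\lambda v_0$, to $g_1,\dots,g_{\lceil j/m\rceil}$ and to $\mathcal O_1,\dots,\mathcal O_{j-1}$. All of these are determined by $h_j$. Given $h_j$, its state is therefore independent of the sample.

By (8), some classical query of call $j$ is $j$-bad with probability at most $p\eta$. For quantum queries, purify the learner's state. Its component on basis states containing a $j$-bad direction has expected squared norm at most $p\eta$. The two oracle unitaries agree on the remaining component. Hence the states after the call are at expected distance at most $2\sqrt{p\eta}$, and this also bounds their expected trace distance.

Later operations cannot increase trace distance. Summing over $j$, the joint laws of the sample and $x_t$ in runs $0$ and $q_t$ differ in total variation by at most
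$$\zeta=Q\big(p\eta+2\sqrt{p\eta}\big).$$

Apply this with $J=q_t$ and with $J=Q+1$. On the instance with domain $\mathcal K_{q_t}$, feasibility gives $x_t\in\mathcal K_{q_t}$ almost surely. Consequently, on the hard instance,
$$\mathbb P\big(x_t\in\mathcal K_{q_t}\text{ for all }t\big)\ge1-2T\zeta. \tag{9}$$

**Step 4: the regret.** On the event in (9), each $x_t$ is a convex combination of points of $A_0,\dots,A_{q_t}$. By (7), there are weights $\gamma$ for which each $x_t$ is within average site distance $2\sqrt{b_0/n}$ of $\lambda x_t^\gamma$. Off this event, the distance is at most $2d$. Comparing with $\lambda x_\star\in\mathcal K_{Q+1}$ gives
$$\mathbb E R_T\ge\mathbb E\min_\gamma\frac1n\sum_i\Phi(\lambda x^{\gamma,i}_{1:T},g^i_{1:T},\lambda x^i_\star)-2LT\sqrt{b_0/n}-4dLT^2\zeta. \tag{10}$$

The last two terms vanish as $n\to\infty$, uniformly over learners. The summands are bounded and uniformly Lipschitz in $\gamma$, which ranges over a compact set. By the uniform law of large numbers, the first term tends to
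$$\min_\gamma\mathbb E_P\Phi(\lambda x^\gamma_{1:T},g_{1:T},\lambda x_\star).$$
By uniform continuity, this tends to $W$ as $\delta\to0$. Some realization of the sample is at least as hard as the average, which proves (b).

For (c), take $\delta=\varepsilon/2$, so that $\lambda\ge1-\varepsilon$. The minimum in (10) splits over rounds and is attained at single atoms. It involves at most $T(Q+1)$ empirical means, each with standard deviation at most $2dL/\sqrt n$. The first term is therefore at least $\lambda W-2dL(mT)^2/\sqrt n$.

Since $Q+2\le2mT$, the second term of (10) has size at most $2L\sqrt{2M}\,(mT)^{3/2}n^{-1/6}$. When $mT\le n^{1/9}$, the third decays faster than any power of $n$. The errors thus sum to at most $\varepsilon$ once $n\ge C(mT)^9$. ∎

## 3 REGRET BOUNDS IN SYMMETRIC GEOMETRIES

In this section the regret is linear, and both $B$ and $G$ are convex and symmetric about the origin. Section 3.1 evaluates (5), and Section 3.2 gives two consequences.

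### 3.1 A product law

Write $\|x\|=\max_{g\in G}\langle g,x\rangle$ and $\|g\|_*=\max_{x\in B}\langle g,x\rangle$. Define
$$\alpha(k)=\frac1k\sup\mathbb E\Big\|\sum_{s=1}^kf_s\Big\|_*,\qquad\alpha^*(k)=\frac1k\sup\mathbb E\Big\|\sum_{s=1}^kw_s\Big\|.$$
The suprema run over martingale difference sequences with values in $G$ and in $B$, respectively. Up to universal factors, $\alpha(k)$ is the optimal average regret over $k$ rounds on the known domain $B$ (Srebro et al., 2011). The function $\alpha^*$ is the same quantity for the transposed game.

**Theorem 3.1.** *For linear regret and symmetric convex $B$ and $G$, let*
$$\rho=\min_{1\le k\le T}\max\big\{\alpha(\lceil T/k\rceil),\ \alpha^*(mk)\big\}.$$
*Then, for all $T,m\ge1$,*
$$\tfrac1{16}\,T\rho\le W\le18\,T\rho .$$

Small average regret thus requires enough blocks to learn the original game, and enough calls per block to learn the transposed game. The total number of calls is the product of the two.

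The lower bound relies on the next lemma. Its law combines a common martingale with noise private to each atom. This extends the structure of the Euclidean instances of Weibel et al. (2026b) and Aggarwal (2026).

**Lemma 3.2.** *For $1\le k\le T$ and $N=\lceil T/k\rceil$, we have $W\ge\frac T8\min\{\alpha(N),\alpha^*(mk)\}$. Moreover, $W\ge\frac T8\alpha(T)$.*

*Proof.* Choose $G$-valued martingale differences $\tilde f_1,\dots,\tilde f_N$ and a random $z\in B$ such that $\sum_s\mathbb E\langle\tilde f_s,z\rangle\ge(N-\frac12)\alpha(N)$. Extend the sequence by zero. Let $f_r=\tilde f_{r+S}$, where $S$ is independent and uniform on $\{1-N,\dots,N-1\}$. Then $f_1,\dots,f_N$ are martingale differences, and
$$\mathbb E\langle f_r,z\rangle\ge\alpha(N)/2\quad\text{for every }r .$$
In the same way, choose $B$-valued martingale differences $w_1,\dots,w_{mk}$ and a random $y\in G$ with $\mathbb E\langle y,w_l\rangle\ge\alpha^*(mk)/2$ for every $l$. Take $N$ independent copies $(w_{r,\cdot},y_r)$, independent of $(f,z)$. Put $Z_r=\mathbb E[z\mid f_1,\dots,f_r]$.

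Divide the rounds into $N$ blocks of length $k$, the last possibly shorter. Each block includes the calls that follow its rounds. Set $x_\star=-z/2$ and $v_0=-Z_0/2$, and let the $l$-th atom of block $r$ be $(w_{r,l}-Z_r)/2$. If round $t$ lies in block $r$ and follows $s$ calls of that block, set
$$g_t=\tfrac12(f_r+\bar y_t),\qquad\bar y_t=\mathbb E[y_r\mid w_{r,1},\dots,w_{r,s}].$$

The history before the $l$-th call of block $r$ is determined by $f_1,\dots,f_r$ and the earlier $w$ variables. Given these, both the new atom and $x_\star$ have mean $-Z_r/2$. Hence the law is unbiased.

Let $v=(w_{r',l}-Z_{r'})/2$ be available in round $t$, where $v_0$ corresponds to $r'=0$ and $w=0$. By independence and centering,
$$4\,\mathbb E\langle g_t,v-x_\star\rangle=\mathbb E\langle f_r,z-Z_{r'}\rangle+\mathbb E\langle\bar y_t,w_{r',l}\rangle .$$
If $r'<r$, the first term is $\mathbb E\langle f_r,z\rangle$ and the second is zero. If $r'=r$, then $l\le s$, so the first term is zero and the second is $\mathbb E\langle y_r,w_{r,l}\rangle$. Formula (5) gives the first claim. When $k=1$, the case $r'=r$ never occurs, which gives the second. ∎

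*Proof of Theorem 3.1.* Put $\Delta=\alpha(1)=\alpha^*(1)=\max_{x\in B}\|x\|$. Both $\alpha$ and $\alpha^*$ are at most $\Delta$. Appending zeros shows that $k\alpha(k)$ and $k\alpha^*(k)$ are nondecreasing.

For the lower bound, take the least $k$ with $\alpha(\lceil T/k\rceil)\ge\alpha^*(mk)$. It exists because $k=T$ qualifies. If $k=1$, then $\rho\le\alpha(T)\le8W/T$. Otherwise, Lemma 3.2 gives
$$\rho\le\alpha^*(m(k-1))\le2\alpha^*(mk)\le16W/T .$$

For the upper bound, fix an unbiased law and a block length $k$, and use the blocks of Lemma 3.2. Let $X_r$ be the conditional mean of $x_\star$ given everything observed through block $r$, with $X_0=\mathbb E[x_\star\mid v_0]$. Put $e_r=\mathbb E\|X_r-X_{r-1}\|$.

Choose $\phi_r\in G$, measurably in $X_r-X_{r-1}$, attaining this norm. Let $f_r$ be half of the difference between $\phi_r$ and its conditional mean at the end of block $r-1$. These are $G$-valued martingale differences, so
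$$\sum_{r=1}^Ne_r=2\,\mathbb E\Big\langle\sum_rf_r,X_N\Big\rangle\le2N\alpha(N).$$

In block $r\ge2$, let $x_t$ be the average of the $mk$ atoms of block $r-1$. For these atoms put $\mu_j=\mathbb E[x_\star\mid h_j]$. By (3), the vectors $(v_j-\mu_j)/2$ are $B$-valued martingale differences. Jensen's inequality gives $\mathbb E\|\mu_j-X_{r-2}\|\le e_{r-1}$, and hence $\mathbb E\|\mu_j-X_r\|\le2e_{r-1}+e_r$. It follows that
$$\mathbb E\langle g_t,x_t-x_\star\rangle=\mathbb E\langle g_t,x_t-X_r\rangle\le2\alpha^*(mk)+2e_{r-1}+e_r .$$

Playing $v_0$ in the first block costs at most $2k\Delta\le2kN\alpha(N)$. Since $kN\le2T$,
$$W\le8kN\alpha(N)+2T\alpha^*(mk)\le18\,T\max\{\alpha(N),\alpha^*(mk)\}.$$
Minimizing over $k$ completes the proof. ∎

### 3.2 Littlestone classes and normed spaces

**Corollary 3.3.** *Consider a finite $\pm1$ matrix whose rows and columns are each closed under negation. Let $D$ and $D^*$ be the Littlestone dimensions of its rows and of its columns. Let $B$ be the convex hull of the rows, and let $G$ be the $\ell_1$ unit ball. Then, with universal constants,*
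$$W\asymp\min\Big\{T,\ \sqrt{DT}+(DD^*/m)^{1/4}\,T^{3/4}\Big\}.$$

Here each site is a classification task, and the unknown domain couples the hypotheses used on the different tasks.

*Proof.* After rounding martingale differences to vertices, sequential symmetrization (Rakhlin et al., 2015) shows that $k\alpha(k)$ is within a factor of two of the sequential Rademacher complexity of the rows. For Littlestone dimension $D$, that complexity has order $\min\{k,\sqrt{Dk}\}$ (Ben-David et al., 2009; Alon et al., 2021). The same holds for $\alpha^*$ with $D^*$.

Put $\theta=\sqrt{D/T}+(DD^*/(mT))^{1/4}$. Every block length has $N\le T$ and $Nk\le2T$, so $\rho\gtrsim\min\{1,\theta\}$. Conversely, if $\theta<1$, the choice $k=\lceil D^*/(m\theta^2)\rceil\le T$ gives $\rho\lesssim\theta$. Since $\rho\le1$ always holds, Theorem 3.1 concludes the proof. ∎

The next consequence, proved in Appendix A.2, shows that the classical OFW guarantee characterizes Euclidean geometry.

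**Corollary 3.4.** *Let $B$ and $G$ be the unit balls of a finite-dimensional normed space $X$ and of its dual, and let $m=1$. Let $\kappa$ be the Banach–Mazur distance from $X$ to Euclidean space. Then, with universal constants,*
$$\sqrt\kappa\ \lesssim\ \sup_{T\ge1}\frac{W}{T^{3/4}}\ \lesssim\ \kappa .$$
*Thus a family of norms admits regret $O(T^{3/4})$, uniformly over the family and the number of sites, if and only if it is uniformly isomorphic to Euclidean spaces.*

## 4 THE EUCLIDEAN CASE: TIGHTNESS OF THE DESIGN RELAXATION

We now return to the setting of Weibel et al. (2026a), with domains of Euclidean diameter at most $1$ and convex $1$-Lipschitz losses. Define
$$\begin{aligned}S_{T,m}=\max\ &\sum_{t=1}^T\min_{0\le j\le q_t}\langle g_t,v_j-x_\star\rangle\\ \text{s.t. }\ &v_0=0,\quad|g_t|\le1,\quad\operatorname{Diam}\{v_0,\dots,v_Q,x_\star\}\le1,\\ &v_j-x_\star\text{ is orthogonal to every vector in }h_j\quad(1\le j\le Q).\end{aligned}\tag{11}$$
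The variables are vectors of $\mathbb R^{Q+T+1}$. This is a semidefinite program in their Gram matrix.

**Corollary 4.1.** *For all $T,m\ge1$, each of the following equals $S_{T,m}$:*

1. *the supremum over dimensions of the minimax regret among all feasible learners, with or without randomized or quantum queries;*
2. *the infimum of the worst-case regret over the fixed-coefficient OFW methods of Weibel et al. (2026a);*
3. *the value of their relaxed design problem, which compares each atom only with later atoms and with $x_\star$.*

*Proof.* By definition, the first quantity is at most the second, and the second is at most the third.

For fixed coefficients, the relaxed problem includes the constraints $\langle\mathrm{dir}_j,v_j-x_\star\rangle\le0$. Its value is therefore at most the maximum of
$$\sum_t\langle g_t,x_t^\gamma-x_\star\rangle-\sum_j\langle\mathrm{dir}_j,v_j-x_\star\rangle$$
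over Gram matrices satisfying only the norm and diameter constraints. These matrices form a compact convex set. The expression is affine in the matrix and affine in the coefficients, so Sion's theorem applies. Minimizing over the free direction coefficients enforces the orthogonality constraints of (11). Hence the third quantity is at most $S_{T,m}$.

Conversely, take optimal vectors in (11) and apply a Haar-distributed orthogonal matrix to all of them. The reflection that negates $v_j-x_\star$ fixes every vector in $h_j$. By invariance of Haar measure, the rotated difference is therefore symmetric given the rotated history. The resulting law is unbiased and has objective $S_{T,m}$ in (5), with $B=G$ the Euclidean unit ball.

Apply the construction of Section 2.3 to this law, and scale points and gradients by $n^{-1/2}$. The gradients then have norm at most $1$. By (7) and the boundedness of the sites, every $\mathcal K_J$ has diameter at most $\lambda+o(1)$, which is below $1$ for large $n$. The proof of (10) uses feasibility only on these domains. It gives regret at least $\lambda S_{T,m}-o(1)$, and letting $\delta\to0$ closes the chain of inequalities. ∎

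## 5 CONCLUSION

We have identified the exact worst-case value of a linear minimization call in high-dimensional product geometries: it provides one unbiased estimate of the posterior mean of the comparator. This gives (i) an exact minimax formula for all feasible learners, (ii) a product law with universal constants for linear regret and symmetric sets, and (iii) the tightness of the Euclidean design relaxation.

Three questions remain open.

1. For which geometries can nearly optimal maps $c_j$ be evaluated efficiently?
2. Can the number of sites in Theorem 2.1(c) also be made polynomial in $d$ and $1/\varepsilon$?
3. What replaces condition (3) for criteria with several comparators, such as dynamic regret?

## A Omitted proofs

### A.1 Detailed proof of Lemma 2.4

Put $\Lambda=6d^2/\delta^2$, so that $M=e^\Lambda$. Define $\tau$ by $\tau(0)=0$ and
$$\tau'(s)=\begin{cases}1,&0\le s\le1,\\ 1-(\log s)/\Lambda,&1\le s\le M,\\ 0,&s\ge M.\end{cases}$$
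This function is $C^1$, concave and nondecreasing, and $0\le\tau(s)\le\min\{s,M\}$.

Let $\theta(s)=1-\tau(s)/s$, with $\theta(0)=0$, and let $\omega(s)=s\theta'(s)$. Then $s\omega=\tau-s\tau'$, so $(s\omega)'=-s\tau''$. Integrating gives
$$\omega(s)=\frac{(\min\{s,M\}-1)_+}{\Lambda s},\qquad\int_1^\infty\omega(s)^2\,\frac{ds}s\le\frac{\Lambda+1/2}{\Lambda^2}\le\frac3{2\Lambda}.$$
Define $\varphi$ by $\varphi(0)=0$, by $\varphi'(s)=\delta s$ on $[0,1]$, and by
$$\varphi'(s)=\delta+\frac{4d^2}\delta\int_1^s\omega(r)^2\,\frac{dr}r\qquad(s\ge1).$$
The choice of $\Lambda$ ensures that $0\le\varphi'\le2\delta$. Finally, set
$$\psi_v(c)=\big(1-\theta(|c|)\big)\langle c,v\rangle+\theta(|c|)\,\sigma_B(c)+\varphi(|c|).$$

Properties 1 and 3 follow from the definition. Property 2 follows from $0\le\theta\le1$, from $\langle c,v\rangle\le\sigma_B(c)$, and from $0\le\varphi(|c|)\le2\delta|c|\le2\delta\sigma_B(c)$.

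It remains to prove convexity. The function $Z=\sigma_B-\langle\cdot,v\rangle$ is nonnegative, convex, positively homogeneous and $2d$-Lipschitz. We show that
$$f(c)=\theta(|c|)Z(c)+\varphi(|c|)$$
is convex for every $Z$ with these four properties. This suffices, since $\psi_v=\langle\cdot,v\rangle+f$.

We may assume that $Z$ is smooth away from the origin. For $d=1$ this is automatic. For $d\ge2$, average $Z$ over rotations against smooth densities that concentrate at the identity. This preserves the four properties, and convexity passes to pointwise limits.

The function $f$ is then $C^1$, and it equals $\frac\delta2|c|^2$ on the unit ball. Let $c=se$ with $|e|=1$, $s>1$ and $s\ne M$. Consider a direction $\xi=ae+w$ with $w\perp e$. By homogeneity, $Z(c)=sZ(e)$ and $\langle\nabla Z(c),e\rangle=Z(e)$. Hence
$$\begin{aligned}\xi^\top\nabla^2f(c)\,\xi={}&\theta\,\xi^\top\nabla^2Z(c)\,\xi+(2\theta'+s\theta'')Z(e)\,a^2+\theta'Z(e)|w|^2\\&+2\theta'a\langle\nabla Z(c),w\rangle+\varphi''a^2+\frac{\varphi'}s|w|^2 .\end{aligned}$$
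The first line is nonnegative, because $\theta\ge0$, $\theta'\ge0$ and $2\theta'+s\theta''=-\tau''\ge0$. The second line is at least
$$\frac1s\Big(-4d\,\omega|a||w|+\frac{4d^2\omega^2}\delta a^2+\delta|w|^2\Big)=\frac{\big(2d\,\omega|a|-\delta|w|\big)^2}{\delta s}\ge0 .$$
Every line meets the spheres of radii $1$ and $M$ in finitely many points. The restriction of $f$ to a line is thus $C^1$, with nonnegative second derivative outside a finite set. It is therefore convex. ∎

### A.2 Detailed proof of Corollary 3.4

For the upper bound, choose a Euclidean norm with $|x|\le\|x\|\le\kappa|x|$. Orthogonality of martingale differences gives $\alpha(k),\alpha^*(k)\le\kappa/\sqrt k$. Theorem 3.1 with $k=\lceil\sqrt T\rceil$ yields $W\lesssim\kappa T^{3/4}$.

For the lower bound, let $a$ be the Gaussian type-2 constant of $X$. This is the least number such that
$$\mathbb E\Big\|\sum_l\xi_lz_l\Big\|^2\le a^2\sum_l\|z_l\|^2$$
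for all finite families $(z_l)$ in $X$, where the $\xi_l$ are independent standard Gaussians. Let $a_*$ be the same constant for the dual space. Kwapień's theorem bounds $\kappa$ by the product of the Gaussian type-2 and cotype-2 constants of $X$ (Kwapień, 1972). The cotype-2 constant is at most $a_*$, so $\kappa\le aa_*$.

Take nonzero vectors $z_l$ with $\sum_l\|z_l\|^2=1$. Let $w$ equal each of $\pm z_l/\|z_l\|$ with probability $\|z_l\|^2/2$. Then $w\in B$ is centered and has the same covariance as $\sum_l\xi_lz_l$. Applying the central limit theorem to independent copies of $w$ gives
$$\liminf_{k\to\infty}\sqrt k\,\alpha^*(k)\ge\mathbb E\Big\|\sum_l\xi_lz_l\Big\|.$$
The $L^1$ and $L^2$ norms of a Gaussian vector are equivalent up to a universal factor. Hence $\liminf_k\sqrt k\,\alpha^*(k)\gtrsim a$. By symmetry, $\liminf_k\sqrt k\,\alpha(k)\gtrsim a_*$.

For large $s$, take $k=\lceil a^2s\rceil$, $N=\lceil a_*^2s\rceil$ and $T=Nk$. Lemma 3.2 gives $W\gtrsim Ts^{-1/2}$, while $T^{1/4}\ge\sqrt{aa_*s}$. Therefore $W/T^{3/4}\gtrsim\sqrt{aa_*}\ge\sqrt\kappa$. ∎
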